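\documentclass[aps,prl,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{bm}
\usepackage[colorlinks]{hyperref}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Steady state and fluctuation--dissipation transition of the non-reciprocal\\ spherical Sherrington--Kirkpatrick model at generic asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the dynamical mean-field equations of the non-reciprocal spherical Sherrington--Kirkpatrick model in zero field, for every correlation $-1<\Gamma<1$ between opposite Gaussian couplings and every temperature $T>0$. We prove that the solution converges exponentially to an explicit steady state, and we find the optimal rate. For $0<\Gamma<1$ the long-time fluctuation--dissipation ratio of this state is positive above an explicit temperature $T_*(\Gamma)$ and zero below it, and $T_*$ tends to the spin-glass temperature as $\Gamma\to1$. For $-1<\Gamma<0$ the ratio tends to zero below $T_*$ and has no limit above it. Below the spin-glass temperature and for $\Gamma\to1$, we obtain the scaling function that connects a sub-aging regime to the steady state, at waiting times of order $(1-\Gamma)^{-4}$. Finally, at fixed $\Gamma$ and $T$, we prove that the steady correlation and response describe the $N$-spin system as $N\to\infty$, uniformly over initial conditions and over all large waiting times.
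\end{abstract}

\maketitle

Random interactions that are not reciprocal appear in models of neural circuits \cite{SCS} and ecosystems \cite{Bunin}. They break detailed balance, so a steady state need not obey the fluctuation--dissipation theorem (FDT). Glasses violate the FDT for a different reason: they age and never become stationary \cite{CK}. The spherical Sherrington--Kirkpatrick (sSK) model with a tunable correlation $\Gamma$ between $J_{ij}$ and $J_{ji}$ contains both mechanisms, and one can ask how the second turns into the first.

The reciprocal model, $\Gamma=1$, ages below its spin-glass temperature \cite{CD,BDG}. Assuming time-translational invariance (TTI), Crisanti and Sompolinsky found that any asymmetry removes the spin-glass phase at $T>0$, leaving a correlation time that diverges as $(1-\Gamma)^{-3}$ \cite{CS}. Stariolo and Metz solved the two-time dynamics at $T=0$ \cite{SM}. Much is also known about the linear model with a prescribed damping and no spherical constraint, including its propagator \cite{MC,EKR} and its power spectrum \cite{BSO}. In that setting Mart\'i, Brunel and Ostojic found that the stationary correlation decays either as a pure exponential or with an extra factor $\tau^{-3/2}$, depending on the parameters \cite{MBO}. On the sphere, recent rigorous work covers $\Gamma=0$ on bounded time intervals \cite{MV}, and a different model made of two reciprocal systems coupled antisymmetrically \cite{AB}.

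The closest work is that of Garc\'es and Levis \cite{GL}. They obtained the steady correlation, response and fluctuation--dissipation ratio (FDR) at $\Gamma=1,0,-1$, together with Laplace-space relations valid for all $\Gamma$. They treated the other values of $\Gamma$ numerically, and inferred the stability of TTI from these numerics and from the singularities of the stationary solution. This leaves open a proof that a quench reaches the steady state, the time it takes to do so, and the form of the FDR at generic asymmetry.

In this Letter we settle these questions for all $|\Gamma|<1$ and $T>0$ (Theorems 1 and 2). The FDR turns out to have a sharp transition which cannot be seen at $\Gamma=0$ or $\Gamma=-1$. We then describe how aging ends at weak asymmetry (Theorem 3), and show that the limits of large size and long time commute (Theorem 4). All proofs are in the End Matter (EM).

\paragraph{Model.---}
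We measure energies and rates in units of the coupling strength, so that the reciprocal model freezes at $T=1$, and we write
\[
b=1+\Gamma,\qquad \eps=1-\Gamma,\qquad \beta=1/T .
\]
The couplings are $J=\sqrt{b/2}\,J^{s}+\sqrt{\eps/2}\,J^{as}$. Here $J^s$ is a GOE matrix and $J^{as}$ is an independent antisymmetric Gaussian matrix, both with off-diagonal variance $1/N$. The spins move on the sphere $|\bs|^2=N$ according to the It\^o equation
\begin{equation}\label{sde}
d\bs=\Pi\,\big(J\bs\,dt+\sqrt{2T}\,d\mathbf B\big)-T(1-N^{-1})\,\bs\,dt ,
\end{equation}
where $\Pi=1-\bs\bs^{\top}/N$ and $\mathbf B$ is a standard Brownian motion. Brackets $\langle\cdot\rangle$ denote noise averages. The mean-field, or Cugliandolo--Kurchan (CK), equations for the correlation $C$, the response $G$ and the Lagrange multiplier $\lambda$ are \cite{CS,GL}, for $t>t'$,
\begin{align}
\partial_tC(t,t')&=-\lambda(t)C(t,t')+\Gamma\!\int_0^t\! G(t,s)C(s,t')\,ds+\int_0^{t'}\! C(t,s)G(t',s)\,ds,\notag\\
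\partial_tG(t,t')&=-\lambda(t)G(t,t')+\Gamma\!\int_{t'}^t\! G(t,s)G(s,t')\,ds,\label{ck}\\
\lambda(t)&=T+b\int_0^t G(t,s)C(s,t)\,ds,\notag
\end{align}
with $C$ symmetric and $C(t,t)=G(t^+,t)=1$. In a TTI state the FDR at time lag $\tau$ is $X(\tau)=-TG(\tau)/C'(\tau)$, and the FDT reads $X\equiv1$.

Let $I$ be the segment joining $\pm2\sqrt\Gamma$, which is imaginary if $\Gamma<0$. Let $\rho$ be the semicircle law on $I$, that is, $x=2\sqrt\Gamma\cos\phi$ with weight $(2/\pi)\sin^2\!\phi\,d\phi$ on $[0,\pi]$. We use
\begin{equation}\label{w}
R(t)=\int\rho(dx)\,e^{xt},\qquad w(z)=\int\frac{\rho(dx)}{z-x}=\frac{2}{z+\sqrt{z^2-4\Gamma}} .
\end{equation}

\paragraph{Steady state for $|\Gamma|<1$.---}
The spherical constraint is encoded in one complete elliptic integral,
\begin{equation}\label{F}
F(\chi)=\frac{4\chi}{\pi}\int_0^{\pi/2}\frac{1-\Gamma\chi^2\sin^2\!\phi}{1+\Gamma\chi^2\sin^2\!\phi}\;
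\frac{\cos^2\!\phi\,\sqrt{1-\Gamma^2\chi^4\sin^2\!\phi}}{(1-\chi^2\sin^2\!\phi)^2}\,d\phi .
\end{equation}

\begin{theorem}
Let $|\Gamma|<1$ and $T>0$. The equation $F(\widehat\chi)=\beta$ has a unique root in $(0,1)$. Put $\hl=\widehat\chi^{-1}+\Gamma\widehat\chi$ and $\delta=\hl-b>0$, and for $\tau\ge0$ define
\begin{equation}\label{steady}
G(\tau)=e^{-\hl\tau}R(\tau),\qquad
C(\tau)=\frac T\pi\int_{-\infty}^{\infty}\frac{|w(\hl+i\omega)|^2}{1-|w(\hl+i\omega)|^2}\,e^{i\omega\tau}d\omega .
\end{equation}
The CK equations have a unique continuous solution. There is a constant $M=M(\Gamma,T)$ such that, for all $t,\tau\geq0$,
\begin{equation}\label{rate}
|C(t+\tau,t)-C(\tau)|+|G(t+\tau,t)-G(\tau)|\le Me^{-2\delta t-\delta\tau},\qquad |\lambda(t)-\hl|\le Me^{-2\delta t}.
\end{equation}
The rate is optimal: $\lambda(t)-\hl$ is not $O(e^{-(2\delta+\eta)t})$ for any $\eta>0$.
\end{theorem}

The form of \eqref{steady} at given $\hl$ is known \cite{CS,BSO,GL}. The main content of the theorem is that the quench converges to this state, on the time scale $1/(2\delta)$. The root $\widehat\chi=w(\hl)$ is the static susceptibility. At $\Gamma=0$ one has $F=\chi/\sqrt{1-\chi^2}$, which returns the value $\hl=\sqrt{1+T^2}$ of Refs.~\cite{CS,GL}.

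\paragraph{Fluctuation--dissipation transition.---}
For $0<|\Gamma|<1$ define
\begin{equation}\label{Tstar}
\lambda_*=\frac{b\,(1+|\Gamma|)}{2\sqrt{|\Gamma|}},\qquad T_*(\Gamma)=\frac1{F(w(\lambda_*))}.
\end{equation}
Write $\hl=b\cosh\theta$ with $\theta>0$, and set
\begin{equation}\label{A}
\kappa=\eps\sinh\theta,\qquad
A=T\,\frac{\eps^2-4\Gamma\sinh^2\theta}{b\sinh\theta}\ \ \text{if }T\le T_*,\qquad A=0\ \ \text{if }T>T_* .
\end{equation}
For $x\in I$ put
\begin{equation}\label{mode}
\mathcal X(x)=\frac1\Gamma-\frac{\eps\,(1-v^2)}{2\Gamma v\,(\hl-x)},\qquad v=w(2\hl-x).
\end{equation}

\begin{theorem}
Let $0<|\Gamma|<1$ and $T>0$. Unless $\Gamma<0$ and $T=T_*$,
\begin{equation}\label{spec}
C(\tau)=Ae^{-\kappa\tau}+T\int\rho(dx)\,\frac{e^{-(\hl-x)\tau}}{(\hl-x)\,\mathcal X(x)} .
\end{equation}
\textup{(a)} If $0<\Gamma<1$, then $C$ is completely monotone, and $X(\tau)$ decreases strictly from $X(0^+)=1$ to
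\begin{equation}\label{Xinf}
X_\infty=\begin{cases}
0,& T\le T_*,\\[2pt]
\Big(\dfrac{1-v_e/\sqrt\Gamma}{1-v_e\sqrt\Gamma}\Big)^{2}>0,& T>T_*,
\end{cases}
\qquad v_e=w(2\hl-2\sqrt\Gamma).
\end{equation}
As $T\downarrow T_*$, the ratio $X_\infty/(T-T_*)^2$ has a finite positive limit. As $\Gamma\to1$, $T_*\to1$.

\noindent\textup{(b)} If $-1<\Gamma<0$ and $T\le T_*$, then $A>0$, $C(\tau)\sim Ae^{-\kappa\tau}$ and $X(\tau)\to0$ as $\tau\to\infty$. If $-1<\Gamma<0$ and $T>T_*$, then $C$ changes sign infinitely often, and $X(\tau)$ takes every real value at arbitrarily large $\tau$.
\end{theorem}

Comparing \eqref{spec} with $G(\tau)=\int\rho(dx)e^{-(\hl-x)\tau}$ shows that $\mathcal X(x)$ is the FDR of the mode $x$. Below $T_*$ the correlation has one more mode, which is slower than all the others and is absent from the response. Its rate $\kappa$ is that of the exponential regime of Ref.~\cite{MBO}.

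For $0<\Gamma<1$ the parametric plot of integrated response against correlation is therefore strictly concave. The effective temperature $T/X_\infty$ is finite above $T_*$ and infinite below it, as it is in the aging phase of the reciprocal model \cite{CD}. In this sense the spin-glass transition survives in the FDR although the state is stationary on both sides. For $\Gamma<0$, the oscillations seen numerically in Ref.~\cite{GL} dominate the tail of $C$ only above $T_*$.

\paragraph{Weak asymmetry $\Gamma\to1$.---}
For $T<1$ the steady state must take longer and longer to appear as $\eps\to0$. The crossover is described by
\begin{equation}\label{Phi}
\Phi(s,\zeta)=e^{-\zeta^2}+\sqrt{\pi s}\;e^{s-2\zeta\sqrt s}\,\erfc(\zeta-\sqrt s).
\end{equation}

\begin{theorem}
Fix $0<T<1$ and put $q=1-T$. As $\eps\to0$,
\begin{equation}\label{scales}
\delta\sim\frac{T^2\eps^4}{4q^2},\qquad \kappa\sim\frac{T\eps^3}{2q}.
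\end{equation}
Let $t$ and $\tau$ depend on $\eps$ in such a way that $\eps^2t\to\infty$, $\tau\to\infty$, $2\delta t\to s$ and $\eps\tau/\sqrt{8t}\to\zeta$, with $s,\zeta\in[0,\infty)$. Then the solution of the CK equations satisfies
\begin{equation}\label{scaling}
C(t+\tau,t)\longrightarrow q\,\frac{\Phi(s,\zeta)}{\Phi(s,0)} .
\end{equation}
\end{theorem}

The correlation time $1/\kappa\propto\eps^{-3}$ is the one found in Ref.~\cite{CS}. The time needed to become stationary is much longer, of order $\eps^{-4}$. In the window $\eps^{-2}\ll t\ll\eps^{-4}$ one has $s=0$, and \eqref{scaling} is the Gaussian $q\exp(-\eps^2\tau^2/8t)$. The relaxation time then grows as $\sqrt t/\eps$, so the system sub-ages. If instead $s\to\infty$ with $2\zeta\sqrt s=\lim\kappa\tau$ fixed, the right side of \eqref{scaling} tends to the stationary form $qe^{-\kappa\tau}$.

\paragraph{Finite systems.---}
The CK equations concern times that stay bounded as $N\to\infty$, and initial conditions independent of $J$. They cannot by themselves exclude a different state at later times, or a trap reached from a special configuration. The next theorem rules out both at the level of correlation and response. Let $G_N(t+\tau,t)$ be the site-averaged linear response of $\langle\sigma_i(t+\tau)\rangle$ to an impulse added to $(J\bs)_i$ at time $t$.

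\begin{theorem}
Let $|\Gamma|<1$, $T>0$ and $0<\delta'<\delta$. There is a constant $M$ such that, almost surely in the couplings, for every $t_0\ge1$,
\begin{equation}\label{finiteN}
\limsup_{N\to\infty}\ \sup_{\bs(0)}\ \sup_{t\ge t_0,\ \tau\ge0}\Big\langle\Big|\frac{\bs(t+\tau)\cdot\bs(t)}N-C(\tau)\Big|\Big\rangle\le Me^{-2\delta't_0}.
\end{equation}
For each fixed $\tau>0$, the same bound holds for $\limsup_N\sup_{\bs(0)}\sup_{t\ge t_0}|G_N(t+\tau,t)-G(\tau)|$.
\end{theorem}

The initial condition may depend on $J$, and $t$ may grow arbitrarily fast with $N$. Drawing $\bs(0)$ from the invariant measure of \eqref{sde} and letting $t_0\to\infty$ shows that the stationary correlation and response of the finite system converge to \eqref{steady}.

\paragraph{Conclusions.---}
For every $|\Gamma|<1$ and $T>0$, the correlation and response of the non-reciprocal sSK model relax to explicit stationary functions, on a time scale independent of the size and of the initial condition. The stationary FDR changes its long-time behaviour across the line $T_*(\Gamma)$, which ends at the spin-glass point. At weak asymmetry and $T<1$, stationarity is preceded by sub-aging. The proofs use the linearity of the forces in an essential way. Whether the FDR has a similar transition in $p$-spin models or nonlinear networks remains open.

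\section*{End Matter}
\setcounter{equation}{0}
\renewcommand{\theequation}{E\arabic{equation}}
\renewcommand{\theHequation}{E\arabic{equation}}

A tilde denotes the one-sided Laplace transform and $*$ the convolution on $[0,\infty)$. The constant $M$ may change from line to line.

The function $w$ maps $\mathbb C\setminus I$ bijectively onto $\{w\ne0:|\Gamma||w|^2<1\}$, with inverse $z=1/w+\Gamma w$. The level sets $|w|^2=u$ are nested ellipses, with real and imaginary semi-axes $(1\pm\Gamma u)/\sqrt u$. In particular $|w(z)|<1$ when $\re z>b$.

\subsection{CK equations as a renewal equation.}

We extend to all $\Gamma$ the Volterra reduction used for $\Gamma=1$ in Refs.~\cite{CD,BDG}. Let $a(t)=(a_n(t))_{n\ge1}\in\ell^2$ solve
\begin{equation}\label{chain}
\dot a_n=a_{n-1}+\Gamma a_{n+1},\qquad a_0\equiv0,\qquad a(0)=(1,0,0,\dots).
\end{equation}
Since $zw=1+\Gamma w^2$, we have $\widetilde a_n=w^n$. Hence $a_1=R$ and $a_{n+1}=R*a_n$. Define
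\[
K(t,t')=e^{-b(t+t')}\,a(t)\cdot a(t'),\qquad h(t)=K(t,t)>0 .
\]
Up to the exponential factor, $K$ is the kernel of Refs.~\cite{MC,MBO,SM}. By Cauchy--Schwarz, $|a\cdot\dot a|=b\,|\sum_n a_na_{n+1}|\le b|a|^2$. Therefore
\begin{equation}\label{h}
h(0)=1,\qquad -4bh\le h'\le0,\qquad |K(u+\tau,u)|\le\sqrt{h(u+\tau)h(u)}\le h(u),
\end{equation}
and $|R(t)|\le e^{bt}$. Let $y>0$ be the solution of the renewal equation
\begin{equation}\label{renewal}
y=h+2T\,h*y .
\end{equation}
We claim that \eqref{ck} is solved by $\lambda=b+y'/(2y)$ and
\begin{align}
G(t+\tau,t)&=e^{-b\tau}R(\tau)\sqrt{\frac{y(t)}{y(t+\tau)}},\qquad
C(t+\tau,t)=\frac{\mathcal N(t,\tau)}{\sqrt{y(t)y(t+\tau)}},\label{sol}\\
\mathcal N(t,\tau)&=K(t+\tau,t)+2T\int_0^tK(u+\tau,u)\,y(t-u)\,du .\notag
\end{align}

To check this, put $\Lambda(t)=e^{bt}\sqrt{y(t)}$, so that $\lambda=\Lambda'/\Lambda$. The equation for $G$ reduces to $R'=\Gamma R*R$, which is \eqref{chain} for $n=1$. Next,
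\[
D(t,t'):=\Lambda(t)\Lambda(t')C(t,t')=\int_{[0,\min(t,t')]}a(t-u)\cdot a(t'-u)\,\nu(du),
\]
where $\nu$ is a unit mass at $0$ plus $2T\Lambda(u)^2du$. From \eqref{chain},
\[
\partial_t\,[a(t)\cdot a(t')]=\Gamma\,(R*a)(t)\cdot a(t')+a(t)\cdot(R*a)(t').
\]
Shifting both times by $u$ and integrating against $\nu$ gives, for $t>t'$,
\[
\partial_tD(t,t')=\Gamma\int_0^tR(t-s)D(s,t')\,ds+\int_0^{t'}R(t'-s)D(t,s)\,ds .
\]
This is the equation for $C$. The condition $C(t,t)=1$ is \eqref{renewal}. Differentiating $\Lambda(t)^2=D(t,t)$ gives $\lambda\Lambda^2=T\Lambda^2+b\int_0^tR(t-s)D(s,t)\,ds$, which is the equation for $\lambda$.

For uniqueness, eliminate $\lambda$ and integrate \eqref{ck} from the diagonal. On any bounded interval, the largest difference $\Delta(t)$ between two continuous solutions at times up to $t$ obeys $\Delta(t)\le M\int_0^t\Delta$. Hence $\Delta=0$.

\subsection{Steady state (Theorem 1).}

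\paragraph{Lagrange multiplier---}
Let $\lambda>b$ and $\chi=w(\lambda)\in(0,1)$. By Parseval's identity and $\widetilde a_n=w^n$,
\[
2\widetilde h(2\lambda-2b)=\frac1\pi\int_{-\infty}^\infty\frac{|w(\lambda+i\omega)|^2}{1-|w(\lambda+i\omega)|^2}\,d\omega
=\frac2\pi\int_0^{\chi^2}\frac{\omega(u)}{(1-u)^2}\,du .
\]
Here $|\omega|<\omega(u)$ is the interval on which $|w(\lambda+i\omega)|^2>u$. The equation of the ellipse gives
\[
\omega(u)=\frac{1-\Gamma u}{1+\Gamma u}\sqrt{\frac{(1+\Gamma u)^2-\lambda^2u}{u}},\qquad
(1+\Gamma u)^2-\lambda^2u=\Big(1-\frac u{\chi^2}\Big)(1-\Gamma^2\chi^2u).
\]
Substituting $u=\chi^2\sin^2\phi$ yields $2\widetilde h(2\lambda-2b)=F(\chi)$. Both $\widetilde h$ and $w$ have negative derivative, so $F'>0$.

For fixed $|\Gamma|<1$, the factors of \eqref{F} that contain $\Gamma$ lie between two positive constants. Thus $F(\chi)\asymp\chi/\sqrt{1-\chi^2}$, and $F$ maps $(0,1)$ onto $(0,\infty)$. It follows that $\widehat\chi$ exists and is unique, and that $\hl$ is smooth in $T$ with $d\hl/dT>0$. Since $\lambda-b=(1-\chi)(1-\Gamma\chi)/\chi$, we have also shown
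\begin{equation}\label{root}
2T\,\widetilde h(2\delta)=1,\qquad \widetilde h(p)\asymp p^{-1/2}\quad(p\downarrow0).
\end{equation}
Parseval's identity likewise turns \eqref{steady} into
\begin{equation}\label{Cstat}
C(\tau)=2T\int_0^\infty e^{-\delta(2u+\tau)}K(u+\tau,u)\,du .
\end{equation}
Hence $|C(\tau)|\le e^{-\delta\tau}$. By the symmetry of $K$, $C'(0^+)=T\int_0^\infty(e^{-2\delta u}h)'\,du=-T$.

\paragraph{Convergence---}
We use the ladder-height factorization of ruin theory \cite{Feller}. Put
\[
m(t)=2T\int_0^\infty e^{-2\delta s}h(t+s)\,ds,\qquad f=-m' .
\]
By \eqref{h} and \eqref{root}, $m(0)=1$, $0\le f\le4bm$ and $h\le(\delta+2b)m/T$. From $m'=2\delta m-2Th$ we get $1-2T\widetilde h=(p-2\delta)\widetilde m$.

Let $U\ge0$ solve $U=f+f*U$. Then $1+\widetilde U=1/(p\widetilde m)$, that is, $m+m*U=1$. Consequently $U\le4b$, and $h*U$ is bounded. Equation \eqref{renewal} gives
\[
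1+2T\widetilde y=\frac1{1-2T\widetilde h}=\Big(1+\frac{2\delta}{p-2\delta}\Big)(1+\widetilde U).
\]
Inverting, with $c=\delta\,[1+\widetilde U(2\delta)]/T>0$,
\begin{equation}\label{y}
y(t)=ce^{2\delta t}+r(t),\qquad 2Tr(t)=U(t)-2\delta\int_0^\infty e^{-2\delta s}U(t+s)\,ds .
\end{equation}
The remainder $r$ is bounded. So is $h*|r|$, because $\int_0^th(u)U(t+s-u)\,du\le(h*U)(t+s)$.

Inserting \eqref{y} in $\mathcal N$ and using \eqref{h} and \eqref{Cstat}, we obtain $\mathcal N(t,\tau)=ce^{\delta(2t+\tau)}C(\tau)+O(1)$, uniformly in $t$ and $\tau$. Moreover $e^{-2\delta t}y(t)=c+O(e^{-2\delta t})$ is bounded away from zero. With \eqref{sol}, this proves the bounds on $C$ and $G$ in \eqref{rate}.

Differentiating \eqref{renewal} gives $y'=h'+2Ty+2T\,h'*y$. Here $h'$ is bounded, $\int_0^\infty|h'|\le1$, and $2T\int_0^\infty e^{-2\delta s}h'(s)\,ds=2\delta-2T$. So \eqref{y} implies $y'=2\delta y+O(1)$, which is the bound on $\lambda$.

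\paragraph{Optimality---}
Suppose that $\lambda(t)-\hl=O(e^{-(2\delta+\eta)t})$. Integrating gives $y=ce^{2\delta t}+O(e^{-\eta t})$. Then $\widetilde y$, and with it $\widetilde h=\widetilde y/(1+2T\widetilde y)$, extends meromorphically to $\re p>-\eta$. This contradicts $\widetilde h(p)\asymp p^{-1/2}$. \hfill$\square$

\subsection{Fluctuation--dissipation ratio (Theorem 2).}

\paragraph{Pole and cut---}
With $w=w(z)$ and $v=w(2\hl-z)$, eq.~\eqref{steady} reads
\[
C(\tau)=\frac{1}{2\pi i}\int_{\hl-i\infty}^{\hl+i\infty}e^{(z-\hl)\tau}\,\frac{2Twv}{1-wv}\,dz .
\]
In $\re z\le\hl$ the function $v$ is analytic, $|v|<1$, and $wv=O(|z|^{-2})$ at infinity. We close the contour to the left.

Suppose that $wv=1$. Adding $z=1/w+\Gamma w$ and $2\hl-z=1/v+\Gamma v$ gives $2\hl=b(v+1/v)$. Therefore
\begin{equation}\label{pole}
v=e^{-\theta},\qquad w=e^{\theta},\qquad z=e^{-\theta}+\Gamma e^{\theta}=\hl-\kappa .
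\end{equation}
The value $e^\theta$ is attained by $w$ off $I$ if and only if $|\Gamma|e^{2\theta}<1$. This means $\hl<\lambda_*$, or equivalently $T<T_*$. In that case \eqref{pole} does solve $wv=1$, and there
\[
(wv)'=\frac1{e^\theta-\Gamma e^{-\theta}}-\frac1{e^{-\theta}-\Gamma e^{\theta}}=-\frac{2b\sinh\theta}{\eps^2-4\Gamma\sinh^2\theta}.
\]
The last denominator is the product of the first two, which are positive. The residue is thus $Ae^{-\kappa\tau}$, with $A>0$.

At $x\in I$, the boundary values $w_\pm$ satisfy $w_+w_-=1/\Gamma$ and $w_++w_-=x/\Gamma$. The jump of $wv/(1-wv)$ equals the jump of $w$, which produces $\rho$, times $v/[(1-w_+v)(1-w_-v)]$. Using $x=2\hl-1/v-\Gamma v$ we find
\begin{align}
2v(\hl-x)&=1-xv+\Gamma v^2=2(1-\hl v+\Gamma v^2),\label{id1}\\
(1-w_+v)(1-w_-v)&=1-\frac{xv}\Gamma+\frac{v^2}\Gamma=2v(\hl-x)\,\mathcal X(x).\label{id2}
\end{align}
The derivation of \eqref{pole} also applies to $w_\pm$, so \eqref{id2} has no zero on $I$ when $T\ne T_*$. Shrinking the contour onto $I$ gives \eqref{spec}. If $\Gamma>0$ and $T=T_*$, then $A=0$ and the only zero is the endpoint $2\sqrt\Gamma$. The integrand has an integrable singularity $(z-2\sqrt\Gamma)^{-1/2}$ there, so \eqref{spec} still holds.

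By \eqref{id1}, $\mathcal X=[2-\eps Q(v)]/(2\Gamma)$, where $Q(v)=(1-v^2)/(1-\hl v+\Gamma v^2)$. A direct computation gives
\begin{equation}\label{Q}
\im Q(v)=\frac{\hl(1+|v|^2)-2b\re v}{|1-\hl v+\Gamma v^2|^2}\,\im v .
\end{equation}
The fraction is positive because $\hl>b$. For real $v$ it equals $Q'(v)$.

\paragraph{Case $0<\Gamma<1$---}
Now $w_-=\overline{w_+}$ and $v>0$, so $\mathcal X\ge0$ by \eqref{id2}. Thus \eqref{spec} is a positive mixture of decaying exponentials. Since $v$ increases with $x$ and $Q'>0$, the function $\mathcal X$ is strictly decreasing on $I$. Let $\mathbb E_\tau$ be the mean under the probability measure proportional to $e^{x\tau}\rho(dx)$. Then
\[
\frac1{X(\tau)}=\frac{\beta\kappa A}{\int\rho(dx)\,e^{-(\hl-\kappa-x)\tau}}+\mathbb E_\tau\Big[\frac1{\mathcal X}\Big].
\]
By \eqref{pole}, $\hl-\kappa\ge2\sqrt\Gamma$. So the first term increases to infinity if $T<T_*$, and it vanishes otherwise. The derivative of the second term is the covariance of $x$ and $1/\mathcal X(x)$, which is positive. As $\tau\to\infty$ the measure concentrates at $2\sqrt\Gamma$, and the second term tends to $1/\mathcal X(2\sqrt\Gamma)\in(0,\infty]$.

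By \eqref{id1} and \eqref{id2}, $\mathcal X(2\sqrt\Gamma)$ is the square in \eqref{Xinf}. The number $v_e$ is smooth in $T$ with negative derivative, and it equals $\sqrt\Gamma$ exactly when $\hl=\lambda_*$. This proves \eqref{Xinf} and the quadratic law. The value $X(0^+)=1$ follows from $C'(0^+)=-T$. The limit $T_*\to1$ is proved after \eqref{hweak} below.

\paragraph{Case $-1<\Gamma<0$---}
Put $\Omega=2\sqrt{|\Gamma|}$. If $g$ is smooth on $I$ and $g(\bar x)=\overline{g(x)}$, the endpoint expansion of Fourier integrals gives
\begin{equation}\label{edge}
\int\rho(dx)\,g(x)e^{x\tau}=\sqrt{8/\pi}\,(\Omega\tau)^{-3/2}\Big\{\re\big[g(i\Omega)e^{i(\Omega\tau-3\pi/4)}\big]+o(1)\Big\}.
\end{equation}
For $T\le T_*$ we have $A>0$ by \eqref{A} and $\kappa\le\hl$ by \eqref{pole}. If $T<T_*$, then \eqref{edge} shows that $G$ and the contributions of the cut to $C$ and $C'$ are $o(e^{-\hl\tau})$. The pole dominates, as claimed.

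If $T=T_*$, the pole lies at $z=0$ on the right side of $I$. We bend the cut slightly into $\re z<0$, keeping its endpoints fixed and continuing $w$ from the right. The relation $z=1/w+\Gamma w$ persists, so \eqref{pole} is still the only pole, with the same residue. The bent cut contributes $o(e^{-\hl\tau})$ to $C$ and $C'$ by dominated convergence, and the conclusion is unchanged.

If $T>T_*$, then $A=0$, and \eqref{edge} shows that $C$ changes sign infinitely often. At $x=i\Omega$ the number $v$ is not real, so by \eqref{Q} neither is $\mathcal X(i\Omega)$. Given a real $X_0$, apply \eqref{edge} with $g=1-X_0/\mathcal X$. It shows that $G+X_0\beta C'$ has arbitrarily large zeros. With $g=1/\mathcal X$ it describes $-\beta C'$. The ratio of the two values of $g(i\Omega)$ is $\mathcal X(i\Omega)-X_0\notin\mathbb R$, so the two oscillations have different phases modulo $\pi$. Hence $C'\ne0$ at all sufficiently large zeros, and $X=X_0$ there. \hfill$\square$

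\subsection{Weak asymmetry (Theorem 3).}

\paragraph{The kernel---}
In this subsection $0\le\Gamma\le1$, and constants do not depend on $\Gamma$. Let $P_n(t)$, $n\in\mathbb Z$, be the law of the difference of two independent Poisson variables with means $t$ and $\Gamma t$. It has mean $\eps t$ and variance $bt$, and $\max_nP_n\le Mt^{-1/2}$. We have the ballot-type identity
\[
e^{-bt}a_n(t)=P_{n-1}(t)-\Gamma P_{n+1}(t)=\frac nt\,P_n(t),\qquad n\ge0 .
\]
The second equality is Poisson integration by parts. It shows that the middle expression vanishes at $n=0$, so that $e^{bt}$ times this expression solves \eqref{chain}. In particular $K\ge0$.

Extend $a_n$ by zero to $n<0$. Since $|\max(n,0)-\eps t|\le|n-\eps t|$,
\[
\big|e^{-bt}a(t)-\eps P(t)\big|^2\le\frac bt\max_nP_n\le Mt^{-3/2},\qquad |P(t)|^2\le Mt^{-1/2}
\]
in $\ell^2(\mathbb Z)$. Hence, for all $t>0$,
\begin{equation}\label{hbound}
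h(t)\le M\big(\eps^2t^{-1/2}+t^{-3/2}\big).
\end{equation}
By Parseval's identity,
\[
P(u+\tau)\cdot P(u)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-b(2u+\tau)(1-\cos k)+i\eps\tau\sin k}\,dk .
\]
Let $\eps\to0$, $u\to\infty$ and $\tau/u\to0$, with $\eps\tau/\sqrt u$ bounded. Rescaling $k$ by $\sqrt u$ and using dominated convergence, we obtain
\begin{equation}\label{Kweak}
K(u+\tau,u)=\frac{\eps^2}{\sqrt{8\pi u}}\Big[e^{-\eps^2\tau^2/8u}+o(1)\Big]+O\big(\eps u^{-1}+u^{-3/2}\big).
\end{equation}
The last term is negligible when $\eps^2u\to\infty$. On bounded intervals, $h$ converges to its value at $\Gamma=1$. That value is $e^{-4u}R(2u)$, whose integral is $w(2)/2=1/2$.

\paragraph{Time scales---}
Let $\eps\to0$ and $p\to0$, with $\eps^4/p$ bounded. Split the integral $\widetilde h(p)$ at $u=L$ and $u=\eta/p$. By \eqref{hbound} the middle part is $O(\sqrt\eta+L^{-1/2})$. The last part is given by \eqref{Kweak} with $\tau=0$. Letting $L\to\infty$ and $\eta\to0$ afterwards, we find
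\begin{equation}\label{hweak}
\widetilde h(p)=\frac12+\frac{\eps^2}{\sqrt{8p}}+o(1).
\end{equation}
Since $\lambda_*-b\sim\eps^2/4$, this gives $1/T_*=2\widetilde h(2\lambda_*-2b)\to1$, which completes Theorem 2.

For fixed $p_1>0$, \eqref{hweak} gives $2T\widetilde h(\eps^4p_1)\to T+T/\sqrt{2p_1}$. The limit equals $1$ at $p_1=T^2/(2q^2)$. As $\widetilde h$ is monotone, \eqref{root} yields the asymptotics of $\delta$ in \eqref{scales}. That of $\kappa=(\eps/b)\sqrt{\delta(2b+\delta)}$ follows.

\paragraph{Scaling function---}
Put $H=2Th$ and $H_\tau(u)=2TK(u+\tau,u)$, so that $0\le H_\tau\le H$. Iterating \eqref{renewal},
\begin{equation}\label{series}
2Ty(t)=\sum_{n\ge0}H*H^{*n}(t),\qquad 2T\mathcal N(t,\tau)=\sum_{n\ge0}H_\tau*H^{*n}(t).
\end{equation}
Take the limit in the theorem, in which $\tau/t\to0$ and $\eps^4t$ is bounded. Let $\varphi_\zeta(x)=x^{-1/2}e^{-\zeta^2/x}$ and $\gamma=q\sqrt{s/\pi}$. By \eqref{Kweak} and \eqref{scales}, locally uniformly in $x>0$,
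\begin{equation}\label{local}
tH(t)\to\gamma,\qquad \frac{H(tx)}{H(t)}\to\varphi_0(x),\qquad\frac{H_\tau(tx)}{H(t)}\to\varphi_\zeta(x).
\end{equation}
Splitting at $u=L$ and $u=\eta t$ as before, we get weak convergence of measures on bounded intervals:
\begin{equation}\label{weak}
tH(tx)\,dx\to T\cdot(\text{unit mass at }0)+\gamma\varphi_0\,dx,\qquad tH_\tau(tx)\,dx\to\gamma\varphi_\zeta\,dx .
\end{equation}
The second limit has no atom because $H_\tau\le2T\sqrt{h(\tau)}\to0$, by \eqref{h} and \eqref{hbound}.

We now use the largest-jump decomposition familiar from heavy-tailed sums. The $n$th term of either series in \eqref{series} is an integral over $n+1$ times that add up to $t$. Split it according to which time is the largest, and use the other $n$ as integration variables. The largest time is at least $t/(n+1)$, so \eqref{local} applies to its factor, while \eqref{weak} applies to the others. Ties for the largest time have zero limiting measure. Hence each term, divided by $H(t)$, converges.

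The same splitting, the monotonicity of $H$ and \eqref{hbound} bound this ratio by
\[
(n+1)\,\frac{H(t/(n+1))}{H(t)}\,e^{p_0}\widetilde H(p_0/t)^n\le M(n+1)^{5/2}\,e^{p_0}\widetilde H(p_0/t)^n
\]
for any $p_0>0$. Choose $p_0>s$. Then $\widetilde H(p_0/t)\to T+q\sqrt{s/p_0}<1$ by \eqref{hweak}, so we may sum the limits.

If $s=0$, only the atom in \eqref{weak} remains. The two series, divided by $H(t)$, tend to $\sum_n(n+1)T^n=q^{-2}$ and $\sum_nT^ne^{-\zeta^2}=e^{-\zeta^2}/q$.

If $s>0$, undo the splitting in the limit. The two limits are $1/\gamma$ times the densities at $x=1$ of the corresponding convolution series of the limit measures in \eqref{weak}. The transform of $\gamma\varphi_\zeta$ is $q\sqrt{s/p}\,e^{-2\zeta\sqrt p}$. So, apart from an atom at $0$, these series have the transforms
\[
\frac1q\,\frac{\sqrt s}{\sqrt p-\sqrt s}\qquad\text{and}\qquad\frac{\sqrt s\,e^{-2\zeta\sqrt p}}{\sqrt p-\sqrt s}.
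\]
The inverse transform of the second one is
\[
\sqrt{\frac s{\pi x}}\,e^{-\zeta^2/x}+s\,e^{sx-2\zeta\sqrt s}\erfc\Big(\frac\zeta{\sqrt x}-\sqrt{sx}\Big),
\]
which equals $\sqrt{s/\pi}\,\Phi(s,\zeta)$ at $x=1$. The first one is the case $\zeta=0$, divided by $q$.

In both cases $y(t)/h(t)\to\Phi(s,0)/q^2$ and $\mathcal N(t,\tau)/h(t)\to\Phi(s,\zeta)/q$. Applying the first limit at $t+\tau\sim t$ shows that $y(t+\tau)\sim y(t)$. Now \eqref{sol} gives \eqref{scaling}. \hfill$\square$

\subsection{Finite systems (Theorem 4).}

\paragraph{Random-matrix input---}
We use the following result. Almost surely, for every non-commutative polynomial evaluated at $(J^s,-iJ^{as})$, the normalized trace \cite{AGZ} and the operator norm \cite{Schultz} converge to those of the same polynomial in two free standard semicircular elements $(s_1,s_2)$.

The limit of $J$ is $j=\sqrt{b/2}\,s_1+i\sqrt{\eps/2}\,s_2$. On the full Fock space over $\mathbb C^2$, the trace is the vacuum expectation and $j=\ell_++\ell_-^*$. Here $\ell_\pm$ are the creation isometries of the unit vectors $(\sqrt{b/2},\pm i\sqrt{\eps/2})$, and $\ell_-^*\ell_+=\Gamma$. On the orthonormal vectors obtained by applying powers of $\ell_+$ to the vacuum, $j$ acts as the generator of \eqref{chain}. Moreover,
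\[
(1-w\ell_-^*)(1-w\ell_+)=w\,(z-j),\qquad w=w(z).
\]
The left side is invertible when $|w|<1$, so the spectrum of $j$ lies in $\re z\le b$. Put $\eta=\delta-\delta'$. The spectral radius formula gives $\|e^{t(j-b)}\|\le Me^{\eta t}$ for all $t\geq0$.

Let $E(t)=e^{t(J-b)}$ and fix $L\ge1$. Truncating the exponential series, we conclude that almost surely, for large $N$ and uniformly in $t,t'\le L$,
\begin{equation}\label{rmt}
\frac{\Tr E(t)}N=e^{-bt}R(t)+o(1),\qquad \frac{\Tr E(t)E(t')^{\top}}N=K(t,t')+o(1),\qquad\|E(t)\|\le Me^{\eta t},
\end{equation}
and $\|J-b\|\le5$. From here on, $M$ and the constants in $O(\cdot)$ do not depend on $L$, $N$ or $\bs(0)$. Terms $o(1)$ vanish as $N\to\infty$ at fixed $L$, in mean square over the noise, uniformly in $\bs(0)$ and in times up to $L$.

\paragraph{Correlation---}
Let $\bx(0)=\bs(0)$ and
\[
d\bx=(J-b)\bx\,dt+\sqrt{2Ty_N}\,d\mathbf B,\qquad y_N=|\bx|^2/N .
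\]
By It\^o's formula, $\bs=\bx/\sqrt{y_N}$ solves \eqref{sde}. Also, $\log y_N$ has bounded drift and diffusion coefficients. So all positive and negative moments of $y_N$ are bounded on $[0,L]$, uniformly in $N$.

For $t'\le t$, apply It\^o's product rule to the martingales $E(t-u)\bx(u)$ and $E(t'-u)\bx(u)$, the second one stopped at $u=t'$. After division by $N$, the stochastic integrals have variance at most $M_L/N$, where $M_L$ may depend on $L$. With \eqref{rmt} this gives
\begin{equation}\label{overlap}
\frac{\bx(t)\cdot\bx(t')}N=\frac{E(t)\bs(0)\cdot E(t')\bs(0)}N+2T\int_0^{t'}K(t-u,t'-u)\,y_N(u)\,du+o(1).
\end{equation}
Put $h_N(t)=|E(t)\bs(0)|^2/N$, so that $e^{-10t}\le h_N(t)\le Me^{2\eta t}$. Take $t=t'$ in \eqref{overlap}. By Gronwall's lemma, $y_N=\bar y+o(1)$, where $\bar y=h_N+2T\,h*\bar y$. The solution of this equation is $\bar y=h_N+2T\,y*h_N$. By \eqref{y}, on $[0,L]$,
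\begin{equation}\label{ybar}
\bar y(t)=\bar c\,e^{2\delta t}+O(e^{2\eta t}),\qquad \bar c=2Tc\int_0^Le^{-2\delta u}h_N(u)\,du .
\end{equation}
The bounds on $h_N$ place $\bar c$ between two positive constants independent of $L$, $N$ and $\bs(0)$. The same then holds for $e^{-2\delta t}\bar y(t)$, since $\bar y\ge h_N$.

Inserting \eqref{ybar} in \eqref{overlap} and using \eqref{Cstat},
\[
\frac{\bx(t+\tau)\cdot\bx(t)}N=\bar c\,e^{\delta(2t+\tau)}C(\tau)+O(e^{\eta(2t+\tau)})+o(1).
\]
On dividing by $\sqrt{y_N(t)y_N(t+\tau)}$, the constant $\bar c$ cancels:
\begin{equation}\label{short}
\frac{\bs(t+\tau)\cdot\bs(t)}N=C(\tau)+O(e^{-2\delta't})+o(1),\qquad t+\tau\le L .
\end{equation}
Next let $\mathbf n$ be any deterministic vector with $|\mathbf n|^2=N$. The It\^o isometry gives $\bx(t)\cdot\mathbf n/N=E(t)\bs(0)\cdot\mathbf n/N+o(1)$, uniformly in $\mathbf n$. Hence
\begin{equation}\label{long}
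\langle|\bs(t)\cdot\mathbf n|\rangle/N\le Me^{-\delta't}+o(1),\qquad t\le L .
\end{equation}

Now take $L=3t_0$ and any $t\ge t_0$. Since the estimates are uniform in the initial condition, the Markov property lets us restart the process at any time. If $\tau\le2t_0$, restart at $t-t_0$ and use \eqref{short}. If $\tau>2t_0$, restart at $t+\tau-2t_0$ and use \eqref{long} with $\mathbf n=\bs(t)$, together with $|C(\tau)|\le e^{-2\delta t_0}$. This proves \eqref{finiteN}.

\paragraph{Response---}
Let $Z(\tau)=\partial\bx(t+\tau)/\partial\bx(t)$. An impulse displaces $\bs(t)$ by its tangential part, so
\[
G_N(t+\tau,t)=\frac1N\Big\langle\sqrt{\frac{y_N(t)}{y_N(t+\tau)}}\;\Tr\big[\Pi(t+\tau)Z(\tau)\Pi(t)\big]\Big\rangle .
\]
The Jacobian obeys $dZ=(J-b)Z\,d\tau+\sqrt{2T/N}\,d\mathbf B\,(\bx/|\bx|)^{\top}Z$. By variation of constants and the It\^o isometry, in Frobenius norm,
\[
\langle\|Z(\tau)-E(\tau)\|_F^2\rangle\le M_L\int_0^\tau\big(1+\langle\|Z(u)-E(u)\|_F^2\rangle\big)\,du .
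\]
The left side is therefore bounded uniformly in $N$. The projections differ from the identity by rank one, so the trace in $G_N$ differs from $\Tr E(\tau)$ by at most $\sqrt N\,\|Z-E\|_F+2\|E\|$. With \eqref{rmt} and \eqref{ybar},
\[
G_N(t+\tau,t)=e^{-b\tau}R(\tau)\sqrt{\frac{\bar y(t)}{\bar y(t+\tau)}}+o(1)=G(\tau)+O(e^{-2\delta't})+o(1)
\]
for $t+\tau\le L$. Taking $L=t_0+\tau$ and restarting at $t-t_0$ completes the proof. \hfill$\square$

\end{document}
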